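# Exact Maximum Entropy Reasoning for Multi-Agent K45, KD45, and S5 in Singly Exponential Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Papai, Kautz and Stefankovic showed that, for one agent, the non-equivalent epistemic situations satisfying a depth one formula $F$ over propositions $\Omega$ can be counted in time $2^{O(|F|+|\Omega|)}$. We extend this to any number $m$ of agents and any modal depth in *K45*, *KD45*, and *S5*. Situations are identified when they agree on all formulas of depth at most $d$, where $d$ is at least the depth of $F$. Their number can be a tower of exponentials. Nevertheless, we compute the exact count, represented by a power circuit, in time $2^{O(|F|)}\mathrm{poly}(m,d,\log|\Omega|)$. For knowledge bases with hard constraints and rational multiplicative weights, comparing the probability of a query with a rational threshold then takes singly exponential time and is PSPACE-complete. Finally, for a fixed knowledge base of this kind, every query probability has a rational limit as $d\to\infty$, and also as $|\Omega|\to\infty$. The same upper bounds hold for both limits.

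## 1. INTRODUCTION

Markov logic [3] turns a set of weighted formulas into a maximum entropy distribution over possible worlds. Papai, Kautz and Stefankovic [15] adapted it to knowledge and belief by taking the worlds to be non-equivalent epistemic situations. Inference then reduces to counting the situations that satisfy a formula. Their main theorem performs this count in time $2^{O(|F|+|\Omega|)}$, for a single agent and a formula of depth one. They left open whether efficient inference is possible for several agents, where the state space is infinite.

Two obstacles arise. The first is the size of the numbers. Even if situations are distinguished only up to modal depth $d$, their number is a tower of exponentials whose height grows with $d$. Citing the size of the counts, Papai and Kautz [14] gave up counting in the multi-agent case and moved to a coarser state space. The second obstacle appears in *S5*. Every agent considers the real state possible, so what one agent knows is part of what every other agent considers possible. The agents' information therefore cannot be chosen independently.

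We overcome both obstacles. Our main tool is a product formula: once the truth values of the subformulas of $F$ are fixed, the number of situations has one factor per agent, even in *S5*. The factors satisfy a recurrence that fits in a power circuit [13] of singly exponential size. This gives exact counting (Theorem 1) and shows that threshold inference is PSPACE-complete (Theorem 2). We then remove the depth bound by passing to the limit, and show that inference in the limit has the same complexity (Theorem 3).

## 2. BACKGROUND

### 2.1 Markov Logic

A knowledge base is a finite set $KB=\{(w_l,F_l)\}$ of weighted formulas. On a finite state space it gives a state $x$ probability proportional to $\exp(\sum_l w_lf_l(x))$, where $f_l(x)\in\{0,1\}$ is the truth value of $F_l$. This distribution has maximum entropy among those that give the $F_l$ the same probabilities. An infinite weight expresses a hard constraint.

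### 2.2 Modal Logics K45, KD45 and S5

Fix a finite nonempty set $\Omega$ of propositions and agents $1,\dots,m$. Formulas are built from $\Omega$, *true* and *false* with Boolean connectives and operators $B_1,\dots,B_m$. The *scope* of $B_i\phi$ is $\phi$. The *depth* of a formula is its greatest nesting of modal operators, and $|F|$ is the number of symbols in $F$.

A *situation* is a Kripke structure $(S,\pi,\mathcal K_1,\dots,\mathcal K_m)$ with a distinguished state. The formula $B_i\phi$ holds at $s$ if $\phi$ holds throughout the set $\mathcal K_i(s)$ of $i$-successors of $s$. In *K45* the relations are transitive and Euclidean, that is,

$$t\in\mathcal K_i(s)\ \Longrightarrow\ \mathcal K_i(t)=\mathcal K_i(s). \tag{1}$$

*KD45* also requires $\mathcal K_i(s)\ne\emptyset$, and *S5* also requires $s\in\mathcal K_i(s)$; see [4]. Throughout, all agents obey the same one of these three logics.

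Two situations are *$d$-equivalent* if they satisfy the same formulas of depth at most $d$. Let $\Sigma_d$ be the finite set of classes. For $F$ of depth at most $d$, let $N_d(F)$ be the number of classes that satisfy $F$. With one agent, every formula is equivalent to one of depth at most one. In that case $\Sigma_d$ is the state space of [15] for every $d\ge1$.

### 2.3 Power Circuits

We use a variant of the power circuits of Myasnikov, Ushakov and Won [13]. A *circuit* is a sequence of gates. A *form* is an integer linear combination of gates, with coefficients in binary. Its *norm* is the sum of the absolute values of the coefficients.

The first gate has value $2^0=1$ and height $0$. Every other gate $v$ has value $2^{e_v}$, where the *exponent* $e_v$ is a form in earlier gates with a nonnegative value. The height of $v$ is one more than the greatest height of a gate in $e_v$. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. A chain of $k+1$ gates represents $\mathrm{tow}(k)$.

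Forms can be added. A form can also be multiplied by $2^e$, for a nonnegative form $e$, by copying its gates and adding $e$ to their exponents. The representation is useful because numbers can be compared without being expanded. The following lemma is essentially due to [13] for time and to Mattes and Weiß [12] for the dependence on height. We include a proof for our variant.

LEMMA 1. *Given a circuit of height $D$ and a form, of total description length $M$, the sign of the form can be found in time $M^{O(1)}$. It can also be found in space $O((D+1)\log M)$.*

PROOF. Let $A$ bound the norms of the given form and of all exponents. Choose $L=O(M)$ with $2A+L<2^L$. Let $\Delta_k$ be the table of the differences $e_v-e_w$, clipped to $[-L,L]$, for gates of height at most $k$.

Given $\Delta_k$, sort the distinct exponents of these gates and shorten every gap larger than $L$ to $L$. This replaces $e_v$ by an integer $0\le\hat e_v\le ML$. If $\sum|c_v|<2^L$, then $\sum c_v2^{e_v}$ and $\sum c_v2^{\hat e_v}$ have the same sign. To see this, cut the sorted list into blocks at the gaps of size at least $L$. In both sums, a block contributes the same integer times $2^x$, where $x$ is its least exponent in that sum. All lower blocks together contribute less than $2^L2^{x-L}$ in absolute value. So the highest block with a nonzero contribution decides both signs.

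Sorting and iterated addition take logarithmic space. Hence these signs are computable from the circuit and $\Delta_k$ in space $O(\log M)$. The signs of the forms $e_v-e_w-t$, for $|t|\le L$, determine $\Delta_{k+1}$. Thus $D+1$ logarithmic space steps, each on data of size $M^{O(1)}$, give the answer. Storing the tables gives the time bound. Recomputing their entries on demand gives the space bound. $\square$

## 3. DEFINING THE MAXIMUM ENTROPY DISTRIBUTION

Exact computation needs finitely described weights. We specify $e^{w_l}$ as a ratio $\lambda_{l,1}/\lambda_{l,0}$, where $\lambda_{l,0}=0$ expresses a hard constraint. Each $\lambda$ is given as $a2^e$, with $a\ge0$ an integer in binary and $e\ge0$ a form in a given circuit. This covers every rational value of $e^{w_l}$. It also gives short descriptions to weights large enough to offset tower-sized counts.

For $d$ at least the depth of the query $F$ and of every $F_l$, define

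$$Z_d(F)=\sum_{\sigma\in\Sigma_d:\ \sigma\models F}\ \prod_l\lambda_{l,f_l(\sigma)},\qquad \Pr\nolimits_d(F)=\frac{Z_d(F)}{Z_d(\mathit{true})}. \tag{2}$$

We always assume that $KB$ is *consistent*: some situation has a nonzero product of weights. This condition does not depend on $d$ or on unused propositions. For $m=1$ and $d\geq1$, (2) is the distribution of [15]. For $m\ge2$ it depends on $d$, and Sec. 5 determines its limit.

In an inference problem, $m$ and $d$ are given in unary. The number $|\Omega|$ and a rational threshold $\theta$ are given in binary. We write $n$ for the length of the whole input and $\kappa=|F|+\sum_l|F_l|$ for the total length of its formulas.

## 4. INFERENCE

For $m\ge2$, the binary expansion of $N_d(F)$ can have non-elementary length. An efficient algorithm must therefore produce a compressed output.

THEOREM 1. *In K45, KD45, or S5 with $m\ge1$ agents, let $F$ have depth at most $d$. A power circuit of height at most $d+1$, and a form in it with value $N_d(F)$, can be constructed in time $2^{O(|F|)}\mathrm{poly}(m,d,\log|\Omega|)$. They can also be output using polynomial working space.*

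The proof needs two definitions and two lemmas.

DEFINITION 1. *A* ladder *is a sequence $\emptyset=\Gamma_0\subseteq\dots\subseteq\Gamma_d$ of finite sets of formulas of the shape $B_i\phi$, such that the scope of each member of $\Gamma_k$ is a Boolean combination of members of $\Omega\cup\Gamma_{k-1}$. A* $k$-label *is a truth assignment to $\Omega\cup\Gamma_k$.*

Let $\Gamma_k^i$ consist of the members of $\Gamma_k$ that begin with $B_i$. A label evaluates Boolean combinations of the formulas in its domain, treating those formulas as atoms. We also identify a $k$-label with the corresponding conjunction of literals, which has depth at most $k$. Let $H_k$ be the set of satisfiable $k$-labels.

For a $k$-label $h$ with $k\ge1$, let $h^-$ be its restriction to a $(k-1)$-label. For a $(k-1)$-label $g$, write $g\sim_i h$ if $g$ and $h$ agree on $\Gamma_{k-1}^i$. A set $U\subseteq H_{k-1}$ is *$(h,i)$-admissible* if:

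(i) $g\sim_i h$ for every $g\in U$;

(ii) for every $B_i\phi\in\Gamma_k^i$, the label $h$ makes $B_i\phi$ true iff every $g\in U$ satisfies $\phi$;

(iii) $U\ne\emptyset$ in *KD45*, and $h^-\in U$ in *S5*.

The first lemma is a version of the usual tree construction for these logics [10].

LEMMA 2. *Let $h$ be a $k$-label, $k\ge1$.*

*(a) If a state $s$ satisfies $h$, then the set of $(k-1)$-labels of the states in $\mathcal K_i(s)$ is $(h,i)$-admissible.*

*(b) If $U_i$ is $(h,i)$-admissible for every $i$, then some state $s$ of some structure satisfies $h$ and has $U_i$ as the set of $(k-1)$-labels of $\mathcal K_i(s)$, for every $i$.*

PROOF. Part (a) follows from (1) and the definitions.

For (b), build a tree whose root has level $k$ and label $h$. For every $i$ and $g\in U_i$, give the root an *$i$-child* with level $k-1$ and label $g$. Continue as follows. Suppose an $i$-child has level $\ell\ge1$ and label $g$. For each $j\ne i$ choose a $(g,j)$-admissible set, which exists by (a). Give the node one $j$-child of level $\ell-1$ for each label in that set.

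Propositions take the values given by the labels. Let $u$ be a node that is not a $j$-child. If $u$ has level $0$, put $\mathcal K_j(u)=\{u\}$. Otherwise give $u$ and all its $j$-children the same $j$-successors, namely these children, together with $u$ in *S5*. This structure satisfies the conditions of the logic.

We show by induction on $\ell$ that each node of level at least $\ell$ agrees with its label on $\Omega\cup\Gamma_\ell$. The case $\ell=0$ is immediate. Let $B_j\phi\in\Gamma_\ell$, and let $v$ have level at least $\ell$. Let $u$ be the parent of $v$ if $v$ is a $j$-child, and let $u=v$ otherwise. Then $\mathcal K_j(v)=\mathcal K_j(u)$, and by (i) the labels of $u$ and $v$ agree on $B_j\phi$.

The nodes of $\mathcal K_j(u)$ have level at least $\ell-1$, so their labels evaluate $\phi$ correctly. In *S5*, by (iii), $u$ gives $\phi$ the same value as one of its $j$-children. Condition (ii) now shows that the label of $u$ evaluates $B_j\phi$ correctly. This completes the induction, and the root is the required state. $\square$

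DEFINITION 2. *We define numbers $P_k^i(h)$ for $h\in H_k$, and write $Q_k^i(h)=\prod_{j\ne i}P_k^j(h)$. Put $P_0^i(h)=1$.*

*For $k\ge1$, take $Q_{k-1}^i(g)$ distinct* tokens *of color $g$, for each $g\in H_{k-1}$ with $g\sim_i h$. In S5, mark one token of color $h^-$. A set of tokens is* good *for $(h,i)$ if its set of colors is $(h,i)$-admissible and, in S5, it contains the marked token. Let $P_k^i(h)$ be the number of good sets.*

By induction and Lemma 2(a), all these numbers are positive. In particular, there is always a token to mark.

LEMMA 3. *For every ladder and every $h\in H_d$,*

$$N_d(h)=\prod_{i=1}^mP_d^i(h). \tag{3}$$

PROOF. We first show that the right side is additive when labels are split by a new formula. We then add formulas until each label describes a single class.

*Adding one formula.* Let $1\le\ell\le d$ and $\beta=B_a\phi\notin\Gamma_d$, where $\phi$ is a Boolean combination of members of $\Omega\cup\Gamma_{\ell-1}$. Adding $\beta$ to $\Gamma_\ell,\dots,\Gamma_d$ gives a new ladder, whose data we write with tildes. No scope in it uses $\beta$ as an atom. For $h\in H_k$, let $R(h)$ be the nonempty set of its extensions in $\tilde H_k$. We claim that

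$$\tilde P_k^j(h')=P_k^j(h)\quad(j\ne a,\ h'\in R(h)),\qquad \sum_{h'\in R(h)}\tilde P_k^a(h')=P_k^a(h). \tag{4}$$

For $k<\ell$ nothing has changed. Let $k\ge\ell$, and assume (4) at level $k-1$. Then for $g\in H_{k-1}$,

$$\tilde Q_{k-1}^a(g')=Q_{k-1}^a(g)\quad(g'\in R(g)),\qquad \sum_{g'\in R(g)}\tilde Q_{k-1}^j(g')=Q_{k-1}^j(g)\quad(j\ne a). \tag{5}$$

First let $j\ne a$ and $h'\in R(h)$. For $g'\in R(g)$ we have $g'\sim_jh'$ iff $g\sim_jh$. By (5), the tokens for $(h',j)$ can be obtained by recoloring the old tokens of each color $g$ with the colors in $R(g)$. In *S5* we give the marked token the color $(h')^-$, which belongs to $R(h^-)$. Condition (ii) depends only on the old colors. Hence the same token sets are good before and after recoloring, which proves the first part of (4).

Now consider agent $a$. Say that a good set for $(h,a)$ has *value* $1$ if all its colors satisfy $\phi$, and value $0$ otherwise. For $b\in\{0,1\}$, let $h_b$ extend $h$ by giving $\beta$ the value $b$. For a color $g$, define $g_b$ in the same way if $k>\ell$, and put $g_b=g$ if $k=\ell$.

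Take any good set of value $b$. Lemma 2 gives a state $s$ satisfying $h$ whose $a$-successors have exactly the colors of this set as their labels. The formula $\beta$ has value $b$ at $s$ and, by (1), throughout $\mathcal K_a(s)$. Therefore

$(*)$ $h_b$ is satisfiable, and so is $g_b$ for every color $g$ used by the set.

In particular, no good set has value $b$ if $h_b$ is unsatisfiable.

Suppose $h_b$ is satisfiable. The colors available for $(h_b,a)$ are exactly the satisfiable $g_b$ with $g\sim_ah$. By (5), we may identify the new tokens of such a color $g_b$ with the old tokens of color $g$, matching the marked tokens in *S5*. A set of these tokens is good for $(h_b,a)$ iff it is good for $(h,a)$ and has value $b$. By $(*)$, every good set of value $b$ consists of these tokens. So $\tilde P_k^a(h_b)$ counts the good sets of value $b$. Summing over $b$ completes the proof of (4).

It follows that

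$$\sum_{h'\in R(h)}\prod_i\tilde P_d^i(h')=\prod_iP_d^i(h)\qquad(h\in H_d). \tag{6}$$

*Separating all classes.* For $\ell=1,\dots,d$ in turn, add $B_i\neg g$ from level $\ell$ upward, for every agent $i$ and every current label $g\in H_{\ell-1}$. Insert double negations in the scope when necessary to make the formula new. Stage $\ell$ and the later stages leave $\Gamma_{\ell-1}$ unchanged.

In the final ladder, condition (ii) leaves only one admissible set for each satisfiable label and each agent. By induction on $k$, each color has one token and every $P_k^i$ equals $1$.

Moreover, the $k$-label of a state $s$ now determines the set of $(k-1)$-labels of each $\mathcal K_i(s)$. By induction, it determines the value of every formula of depth at most $k$. So the satisfiable $d$-labels of the final ladder correspond bijectively to the members of $\Sigma_d$. Repeated use of (6) shows that the original product $\prod_iP_d^i(h)$ is the number of these labels that extend $h$. This number is $N_d(h)$. $\square$

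We now count the good sets by inclusion-exclusion, as [15] does for one agent. Let $\Omega_0\subseteq\Omega$ contain all propositions that occur in the ladder, and put $\nu=|\Omega|-|\Omega_0|$. A *short* $k$-label is an assignment to $\Omega_0\cup\Gamma_k$. Write $g\models\Psi^\circ$ if $g$ satisfies the scopes of all members of $\Psi$.

| | K45 | KD45 | S5 |
|---|---|---|---|
| $\tau(x)$ | $2^x$ | $2^x-1$ | $2^{x-1}$ |
| restriction on $\Psi$ | none | none | $h^-\models\Psi^\circ$ |

Table 1: Counting rules used in (7)

COROLLARY 1. *The number $P_k^i(h)$ depends only on the short label of $h$. For $k\ge1$, let $\Psi_0$ be the set of members of $\Gamma_k^i$ that $h$ makes true. Then*

$$P_k^i(h)=\sum_{\Psi_0\subseteq\Psi\subseteq\Gamma_k^i}(-1)^{|\Psi\setminus\Psi_0|}\,\tau(E_\Psi),\qquad E_\Psi=\sum_{g\sim_ih,\ g\models\Psi^\circ}2^\nu Q_{k-1}^i(g). \tag{7}$$

*Here $\tau$ and the restriction on $\Psi$ are those of Table 1, and $g$ ranges over satisfiable short $(k-1)$-labels. Each satisfiable short $d$-label $h$ has $N_d(h)=2^\nu\prod_iP_d^i(h)$.*

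PROOF. Use induction on $k$. All $2^\nu$ completions of a satisfiable short label are satisfiable. Hence $E_\Psi$ counts the tokens whose colors satisfy all scopes in $\Psi$. The number $\tau(E_\Psi)$ counts all sets of these tokens in *K45*, the nonempty sets in *KD45*, and the sets containing the marked token in *S5*. In the last case there are no such sets unless $h^-\models\Psi^\circ$, and then $E_\Psi\ge1$.

Inclusion-exclusion over $\Gamma_k^i\setminus\Psi_0$ enforces (ii) and gives (7). Its right side depends only on the short label. The last claim follows from Lemma 3. $\square$

For a collection of formulas of depth at most $r\le d$, the *standard ladder* takes $\Gamma_k$ to be the set of their subformulas $B_i\phi$ of depth at most $k-(d-r)$. We let $\Omega_0$ be the set of propositions occurring in the formulas. For $k\le d-r$ we have $\Gamma_k=\emptyset$, so (7) gives $P_k^i(h)=y_k$ for all $i$ and $h$, where

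$$y_0=1,\qquad y_{k+1}=\tau\big(2^{|\Omega|}y_k^{m-1}\big). \tag{8}$$

EXAMPLE 1. *Each truth assignment to $\Omega$ holds in exactly $y_d^m$ classes. A propositional knowledge base therefore gives the usual Markov logic distribution on assignments. In S5 with two agents and one proposition, $|\Sigma_d|=2,\ 8,\ 128,\ 2^{31}$ for $d=0,1,2,3$.*

EXAMPLE 2. *In S5 with two agents and $\Omega=\{p\}$, let $F=B_1B_2p$. The only satisfiable label that satisfies $F$ makes $p$, $B_2p$ and $F$ true. Its factors are $P_d^1=\tau(\tau(y_{d-2}))$ and $P_d^2=\tau(y_{d-1})$. Thus $N_2(F)=2$ and $N_3(F)=256$.*

PROOF OF THEOREM 1. Use the standard ladder of $F$. Each level has at most $2^{|F|}$ short labels.

We first find the satisfiable labels. Every $(h,i)$-admissible set is contained in

$$U_i^*=\{g\in H_{k-1}: g\sim_ih,\ g\models\Psi_0^\circ\},$$

and if any admissible set exists, then $U_i^*$ is admissible. By Lemma 2, $h$ is satisfiable iff every $U_i^*$ is admissible. This test needs only short labels. It can be run level by level within the stated time, or recursively in polynomial space.

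Next, for each level $k$ and satisfiable short label $h$, we construct forms for

$$2^\nu\prod_{j\in I}P_k^j(h), \tag{9}$$

where $I$ contains all agents or all but one. At level $0$, one gate of value $2^\nu$ suffices. At a higher level, each $E_\Psi$ in (7) is a sum of at most $2^{|F|}$ forms from the preceding level.

For an agent $j$ occurring in $F$, (7) writes $P_k^j(h)$ as a signed sum of at most $2^{|\Gamma_k^j|+1}$ powers of two. Each exponent is $0$, $E_\Psi$ or $E_\Psi-1$, and is nonnegative. The product over these agents expands into at most $2^{2|F|}$ signed powers of two.

By symmetry, all agents absent from $F$ have the same factor $\tau(E_\emptyset)$. By the binomial theorem, their product expands into at most $m+1$ powers of two, with coefficients of total absolute value at most $2^m$.

Introduce one gate for each term in the resulting expansion of (9). Its exponent is $\nu$ plus a sum of at most $m$ of the exponents above. The form for (9) has at most $(m+1)2^{2|F|}$ terms and norm at most $2^{2|F|+m}$. These bounds do not depend on $k$, so the whole construction takes the stated time. Gates at level $k$ have height at most $k+1$.

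By Corollary 1, $N_d(F)$ is the sum of the forms (9), with $k=d$ and $I=\{1,\dots,m\}$, over the labels satisfying $F$.

Finally, a gate is specified by $k$, $h$, $I$ and a term of the expansion, which take polynomially many bits. Each coefficient has polynomially many bits and can be found by enumerating short labels and testing their satisfiability. So the circuit can be output in polynomial working space. $\square$

For $m=1$ all exponents are at most $|\Omega|+2^{|\Omega|}$, and the answer can be expanded into binary in time $2^{O(|F|+|\Omega|)}$. This recovers Theorem 1 of [15], without its restriction to depth one.

THEOREM 2. *In each of the three logics, for knowledge bases and inputs as in Sec. 3, deciding whether $\Pr_d(F)>\theta$ takes time $2^{O(\kappa)}n^{O(1)}$ and is PSPACE-complete. Distinguishing $\Pr_d(F)=0$ from $\Pr_d(F)\ge1/2$ is already PSPACE-hard with two agents, one proposition, and a knowledge base consisting of one hard constraint.*

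PROOF. Apply the preceding construction to the standard ladder of $F$ and all the $F_l$. A short $d$-label determines the product of weights in (2). This product has the shape $a2^e$, so we can multiply the form counting that label by it. Summing gives forms for $Z_d(F)$ and $Z_d(\mathit{true})$.

The circuit has size $2^{O(\kappa)}n^{O(1)}$, its height and the logarithms of its norms are $n^{O(1)}$, and it can be generated in polynomial space. For $\theta=a/b$ with $b>0$, apply Lemma 1 to $bZ_d(F)-aZ_d(\mathit{true})$. This gives the time bound. Regenerating bits of the circuit when they are needed gives the polynomial space bound.

For hardness we use Halpern's theorem [8]: satisfiability in two-agent *K45*, *KD45*, and *S5* is PSPACE-complete, even with one proposition $p$. Given $G$, let $r$ be the larger of $1$ and its depth. We construct a satisfiable formula $X$, of length $O(r)$ and depth at most $r$, such that

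$$N_d(X)\le N_d(G)\quad\text{for all }d\ge r,\text{ if }G\text{ is satisfiable}. \tag{10}$$

Under the hard constraint $G\vee X$, the probability of $G$ is then at least $1/2$ if $G$ is satisfiable, and $0$ otherwise.

In *K45*, take $X=p\wedge B_1\mathit{false}\wedge B_2\mathit{false}$, which holds in exactly one class.

In the other two logics, put

$$\alpha_0^i=\mathit{true},\qquad \alpha_k^i=B_i(p\wedge\alpha_{k-1}^{3-i}),\qquad X=p\wedge\alpha_r^1\wedge\alpha_r^2.$$

A single reflexive state where $p$ is true satisfies $X$. Let $q_0=y_{d-r}$ and $q_k=\tau(q_{k-1})$.

In the standard ladder of $G$, every $P_{d-r+k}^i(h)$ is at least $q_k$, by induction on $k$. Indeed, fix an admissible set, which is nonempty, and vary the tokens of just one of its colors, using $h^-$ in *S5*. That color has at least $q_{k-1}$ tokens, so we obtain at least $q_k$ good sets. Hence $N_d(G)\ge q_r^2$ if $G$ is satisfiable.

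Now use the standard ladder of $X$. By induction, $\alpha_k^i$ implies $\alpha_{k-1}^i$. So the only satisfiable label satisfying $X$ is the one that makes everything true. For the all-true label at level $d-r+k$, with $k\ge1$, conditions (i) and (ii) allow only the all-true color. Both factors of this label therefore equal $q_k$, by induction. Thus $N_d(X)=q_r^2$, which proves (10). $\square$

Binary search on $\theta$ computes $\Pr_d(F)$ to within $2^{-b}$ in time $2^{O(\kappa)}\mathrm{poly}(n,b)$.

## 5. INFINITE DOMAINS

The state space grows without bound if we increase the number of propositions or, for $m\geq 2$, the depth. In both cases the probabilities converge, and the limits admit the same upper bounds.

THEOREM 3. *In K45, KD45, or S5 with $m\ge1$ agents, fix a consistent knowledge base as in Sec. 3 and a query $F$. Let $r$ be the larger of $1$ and the greatest depth of their formulas.*

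*(a) For fixed $\Omega$, the limit $\Pr_\infty(F)=\lim_{d\to\infty}\Pr_d(F)$ exists and is rational. For all $d$ above a bound polynomial in the length $n$ of the remaining input,*

$$|\Pr\nolimits_d(F)-\Pr\nolimits_\infty(F)|<1/\mathrm{tow}(d-r-1).$$

*(b) For fixed $d\ge r$, the limit of $\Pr_d(F)$ as $|\Omega|\to\infty$ exists and is rational.*

*(c) Whether either limit exceeds a given rational $\theta$ can be decided in time $2^{O(\kappa)}n^{O(1)}$, and also in polynomial space. For the limit in (a), the problem is PSPACE-complete.*

We will view the counts as functions of one large parameter. For this purpose, allow a circuit to have an *input gate* $z$ of height $0$. The next lemma is a quantitative version, for such circuits, of the classical comparison of growth rates [11].

LEMMA 4. *Let $z$ range over an infinite set $Y$ of positive integers. Consider a circuit of height at most $D$ whose exponents are nonnegative on $Y$. Let $\xi,\eta$ be forms with $0\le\xi\le\eta$ and $\eta>0$ on $Y$. Let the integer $A\ge2$ bound the norms of $\xi$, $\eta$ and all exponents. Put*

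$$C_0=0,\qquad C_{k+1}=A2^{C_k},\qquad C=C_{D+1}.$$

*Then there is a rational $\rho$ with denominator at most $C^2$ such that $|\xi/\eta-\rho|\le4C^2/z$ for all $z\in Y$ with $z\ge16C^2$.*

PROOF. Remove from $Y$ the numbers below $16C^2$. For positive functions on $Y$, write $\mu\succ\mu'$ if $\mu\ge z\mu'$ throughout $Y$. We show by induction on $k\le D$ that the gates of height at most $k$ can be written as $v=2^{c_v}\mu_v$, where:

- $c_v$ is an integer constant with $|c_v|\le C_k$;
- any two of the functions $\mu_v$ are equal or comparable under $\succ$;
- either $\mu_v\succ1$, or $\mu_v=1$ and $c_v\ge0$.

For the gates $1$ and $z$, take $c_v=0$. Suppose the claim holds for $k$. Collecting equal functions writes each form of norm at most $A$ in these gates as

$$\sum_\mu\gamma_\mu\mu,\qquad C\gamma_\mu\in\mathbb Z,\qquad\sum_\mu|\gamma_\mu|\le C. \tag{11}$$

Consider such a sum, or the difference of two, with some coefficient nonzero. Let $\gamma\mu$ be its leading nonzero term under $\succ$. Throughout $Y$, the sum has the sign of $\gamma$ and absolute value at least

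$$\mu\,(1/C-2C/z)\ge\mu/(2C). \tag{12}$$

Let $k<D$, and let $v\ne z$ be a gate of height at most $k+1$. Define $c_v$ as the coefficient of the function $1$ in the expansion (11) of $e_v$, and put $\mu_v=2^{e_v-c_v}$. By the first and third properties, $c_v$ is an integer with $|c_v|\le A2^{C_k}=C_{k+1}$.

For two such gates, $\log_2(\mu_v/\mu_w)$ is a difference of two sums (11) without constant terms. By (12), it is either identically zero, or has a constant sign and absolute value at least

$$z/(2C)\ge2\sqrt z\ge2\log_2z.$$

So either $\mu_v=\mu_w$, or one is at least $z^2$ times the other throughout $Y$.

Apply this with $w$ the gate $1$. The case $\mu_v\le z^{-2}$ is impossible, since $1\le v\le C\mu_v$. If $\mu_v=1$, then $c_v=e_v\ge0$. Otherwise $\mu_v\ge z^2$, so $\mu_v\succ z\succ1$. This also compares $\mu_v$ with the input gate, and completes the induction.

Now expand $\xi$ and $\eta$ as in (11). Let $\gamma\mu$ be the leading term of $\eta$, so that $\gamma\ge1/C$. Both $\xi$ and $\eta-\xi$ are nonnegative. Hence $\xi$ has no term above $\mu$, and its coefficient $\delta$ at $\mu$ satisfies $0\le\delta\le\gamma$. Put $\rho=\delta/\gamma$, whose denominator is at most $C\gamma\le C^2$. We have $\xi/\mu=\delta+\epsilon_1$ and $\eta/\mu=\gamma+\epsilon_2$, with $|\epsilon_1|,|\epsilon_2|\le C/z$. Therefore

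$$\left|\frac\xi\eta-\rho\right|=\frac{|\epsilon_1-\rho\epsilon_2|}{\gamma+\epsilon_2}\le\frac{2C/z}{1/(2C)}=\frac{4C^2}z.\qquad\square$$

PROOF OF THEOREM 3. Use the circuit from Theorem 2, with $\xi=Z_d(F)$ and $\eta=Z_d(\mathit{true})$.

For (a) with $m=1$, the sequence is constant and Theorem 2 applies. Let $m\ge2$. In the standard ladder, the labels at level $d-r+k$ and their satisfiability do not depend on $d$. The top $r$ levels of the circuit use the lower levels only through the number

$$z=2^\nu Q_{d-r}^i(g)=2^\nu y_{d-r}^{m-1},$$

which is the same for all $i$ and $g$. Replacing the lower levels by an input gate gives one circuit that serves for all $d\ge r$. By (8), $y_{k+1}\ge2^{2y_k-1}\ge2^{y_k}$, so $z\ge\mathrm{tow}(d-r)$. Lemma 4, with $Y$ the set of these values of $z$, gives a rational limit $\rho$.

For (b), the circuit depends on $|\Omega|$ only through the summand $\nu$ in its exponents. Take $z=\nu$ as the input gate and apply Lemma 4 again.

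In both cases, $D$ and $\log A$ are polynomially bounded in $n$. Since $x2^x\le2^{2^x}$ for integers $x\ge1$, we have

$$C\le\mathrm{tow}(2D+2+\lceil\log_2A\rceil).$$

If $W\ge16C^2$ and $z\in Y$ satisfies $z\ge2^W$, then $z\ge W^2$, and Lemma 4 gives

$$|\xi/\eta-\rho|<1/W. \tag{13}$$

Taking $W=\mathrm{tow}(d-r-1)$ proves the rate in (a).

For (c), write $\theta=a/b$ with $b>0$. Compute a polynomially bounded $t$ such that $W=\mathrm{tow}(t)\ge16bC^2$. In case (a), set $d=r+t+1$. In case (b), supply $\nu=\mathrm{tow}(t+1)$ by a chain of gates. Then (13) holds. If $\rho>\theta$, the bound on denominators gives $\rho-\theta\ge1/(bC^2)>2/W$. Consequently,

$$\rho>\theta\iff\xi/\eta>\theta+1/W\iff W(b\xi-a\eta)-b\eta>0.$$

Since $W=2^{\mathrm{tow}(t-1)}$, the last expression can be written as a form. Its circuit has polynomial height and size $2^{O(\kappa)}n^{O(1)}$, and can be generated in polynomial space. Lemma 1 gives both upper bounds.

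The reduction in Theorem 2 works for all $d\ge r$ simultaneously, so it also proves hardness for $\Pr_\infty$. $\square$

The limit $\Pr_\infty$ is a finitely additive probability on all formulas over $\Omega$. By compactness of the three logics and Carathéodory's extension theorem, it defines a probability measure on the full space of non-equivalent situations, with the $\sigma$-algebra generated by formulas.

EXAMPLE 3. *Consider S5 with two agents and $\Omega=\{p\}$. For the empty knowledge base, $\Pr_d(B_1p)=2^{-y_{d-1}-1}$, which tends to $0$. Under the hard constraint $B_1p\vee B_2p$, we get $\Pr_d(B_1p)=1/(2-2^{-y_{d-1}})$, which tends to $1/2$.*

A fixed finite weight on $B_1p$ would not change the first limit. The same effect was observed in [15] for growing $\Omega$.

## 6. RELATED WORK

The single-agent framework, and the use of inclusion-exclusion to count its situations, are due to Papai, Kautz and Stefankovic [15]. Their result on infinite domains concerns one agent and certain conjunctions of modal literals. Theorem 3(b) covers all formulas and any number of agents. The closest multi-agent work is by Papai and Kautz [14]. They coarsen the state space, so that inference needs only modal satisfiability tests in addition to propositional inference. Our state space retains every distinction expressible at depth $d$, and agrees with that of [15] for one agent.

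The classes in $\Sigma_d$ are familiar as modal normal forms [6] and finite knowledge hierarchies [1, 5]. We claim no novelty for these objects or for the totals in Example 1. The contribution of Lemma 3 is to count the classes that satisfy a given formula while tracking only its subformulas.

Other work counts structures of a given size, without identifying equivalent ones. This includes the zero-one laws of Halpern and Kapron [9] and the asymptotic conditional probabilities of Rosati and Gottlob [16]. Ghosh and Schwarzentruber [7] count graphs of a given size, and trees of a given branching factor, for a modal logic with counting. They obtain #P and #PSPACE bounds and show that the proportion of trees need not converge.

Power circuits and their polynomial time comparison are due to Myasnikov, Ushakov and Won [13]. Diekert, Laun and Ushakov [2] gave a faster algorithm, and Mattes and Weiß [12] gave a parallel one whose cost depends on the height of the circuit.

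## 7. CONCLUSIONS AND FUTURE WORK

Exact counting of depth-$d$ situations in *K45*, *KD45*, and *S5* remains singly exponential with several agents and nested modalities, when the answer is represented by a power circuit. For the weights of Sec. 3, threshold inference is PSPACE-complete, both at a given depth and in the limit of unbounded depth.

Our language has no common knowledge operator. Its truth is not determined at any finite depth, so it would need a different treatment. We have also taken the weights as given. Learning them from prescribed probabilities, when they may themselves require a compressed representation, is a natural next problem.
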